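# Hiring from an Unknown Crowd: A Prior-Free, Nearly Bayes-Optimal Policy for Arm-Limited, Budget-Limited Bandits

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A task master with budget $B$ assigns tasks to $K$ workers of unknown ability, each of whom accepts at most $M$ tasks. Existing algorithms for this bandit problem bound the order of the regret. In a large crowd, however, the unavoidable regret is itself large, and the best policy depends on how ability is distributed in the crowd. We show that this distribution can be learned on the job at almost no cost. A single policy, which is given no prior, earns within $\tilde O(\sqrt{KM}+M)$ of the Bayes-optimal policy, simultaneously for every prior and every budget. The prior is arbitrary and the budget is never exceeded. The regret of the Bayes-optimal policy can be of order $\sqrt{KB}$, and then the new policy matches it up to a factor $1+\tilde O(\sqrt{M/B})$ for $K\ge M$. In large crowds the bound is tight up to logarithms. Every prior-free policy loses $\Omega(\sqrt{KM})$ on some prior, while B-KUBE and all fixed index rules lose $\Omega(K)$.

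## KEYWORDS

Multi-Armed Bandits; Crowdsourcing; Empirical Bayes; Bounded Knapsack Problem.

## 1 INTRODUCTION

On a crowdsourcing platform, a worker's ability is discovered by paying for work, and each worker accepts only a limited amount of it. Rangi and Franceschetti [19] model this as a Limited-information Crowdsourcing System (LCS). Workers announce a price and a limit, and the task master may set a worker aside and return later. They show that the B-KUBE algorithm has regret $O(\log B)$, with a constant that depends on the workers.

Such a guarantee is informative when a few workers each perform many tasks. A crowd is usually the opposite. When $M$ is small and $K$ is large, no individual ability is ever learned accurately, and every policy may lose a constant fraction of the knapsack optimum. The task master then needs to come close to the best policy that exists.

That policy depends on the crowd. A worker with one success and one failure should be kept if most others are useless, and replaced if many others are perfect. If the distribution of abilities were known, dynamic programming would define the Bayes-optimal policy. But the distribution is unknown, there is only one campaign in which to learn it, and the observations are censored by the task master's own dismissals.

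We determine the cost of this ignorance. It is at most $\tilde O(\sqrt{KM}+M)$, whatever the budget, and in large crowds this cannot be improved beyond logarithms. The quantity $\sqrt{KM}$ is the minimax regret of an ordinary $K$-armed bandit with horizon $M$, the length of a single contract.

Three facts drive the result.

1. Under any prior, a stopping rule with nearly optimal expected loss has a loss of variance only $\tilde O(M)$, although that loss ranges up to $M$.
2. At a fixed price, the values of all reasonable stopping rules depend on the prior through only polylogarithmically many linear statistics.
3. Stopping rules form a lattice on which value is modular. Since LCS allows workers to be recalled, experiments made at different prices merge into one allocation, and their errors merely add.

Section 2 formulates the problem and Section 3 reviews earlier work. Section 4 gives the policy and its guarantees. Section 5 shows how the values of stopping rules are estimated. Section 6 proves lower bounds, and Section 7 concludes.

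## 2 PROBLEM FORMULATION

Worker $k\in[K]$ charges $c_k\in[1,\bar c]$ per task, accepts at most $M_k\le M$ tasks, and has an unknown ability $p_k\in[0,1]$. Its outcomes $X_{k,1},X_{k,2},\dots$ are independent Bernoulli$(p_k)$ variables. As in the bandit analysis of [19], each outcome is observed when the task is done.

The workers are partitioned into $G$ known *classes*. Workers in class $g$ share a cost and a limit $M_g$. The basic case is $G=\bar c=1$.

A policy $\pi$ assigns tasks sequentially. It gives $N_k\le M_k$ tasks to worker $k$, with $\sum_k c_kN_k\le B$ on every run. Its value is the expected number of successes,
$$V^\pi(p)=\mathbb E\sum_k p_kN_k .$$
We assume $B<\sum_k c_kM_k$, since otherwise everyone is hired in full.

A *prior* $F=(F_1,\dots,F_G)$ draws the abilities independently, using an arbitrary distribution $F_g$ in class $g$. Let $V^\pi(F)$ be the expected value under $F$, and let $V^*(F)=\max_\pi V^\pi(F)$. The *excess regret* of $\pi$ is
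$$V^*(F)-V^\pi(F).$$
It equals the regret of $\pi$ against the knapsack optimum minus the least regret achievable with knowledge of $F$.

**Rules.** A *rule* $\sigma$ specifies, for each class, a stopping time with values in $\{0,\dots,M_g\}$. It sees only the worker's own outcomes and a supply of private random seeds. Write $\sigma_k$ for its value on worker $k$. The pointwise maximum $\sigma\vee\rho$ and minimum $\sigma\wedge\rho$ of two rules are rules.

For a *price* $\lambda$, define
$$g_\lambda(\sigma)=\sum_k\mathbb E[(p_k-\lambda c_k)\sigma_k],\qquad \Phi(\lambda)=\max_\sigma g_\lambda(\sigma),\qquad e_\lambda(\sigma)=\Phi(\lambda)-g_\lambda(\sigma).$$
We call $e_\lambda(\sigma)$ the *inefficiency* of $\sigma$. Fix a maximizer $\tau_\lambda$, where $\tau_0$ uses every worker in full and $\tau_1=0$. The *additional cost* of $\sigma$ over $\rho$ is
$$a(\sigma|\rho)=\sum_k \mathbb E\,c_k(\sigma_k-\rho_k)^+ .$$
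It satisfies $a(\sigma|\rho)\le a(\sigma|\omega)+a(\omega|\rho)$ for every rule $\omega$.

For a fixed vector $p$, our benchmark is
$$U(p)=\min_{\lambda\ge0}\,\{\lambda B+\Phi(\lambda)\}.$$
By duality, this is the best value of a rule that is tuned to $p$ and has to respect the budget only in expectation.

Throughout,
$$L=\lceil 20\log(2\bar cKM)\rceil,\qquad W=\sqrt{KM}+\bar cM .$$
The constants $C,C'$ and those hidden in $O(\cdot)$ are universal. The notation $\tilde O$ hides powers of $L$ and treats $G,\bar c$ as fixed.

## 3 RELATED WORK

Tran-Thanh et al. [21] introduced arm-limited, budget-limited bandits and proved regret $O(B^{2/3})$. Rangi and Franceschetti [19] obtained a logarithmic bound. Bandits with knapsacks [5] allow more general constraints. These works bound regret against a benchmark that knows every ability, up to constant or logarithmic factors. Karger, Oh and Shah [16] study transient workers, and argue that reusing workers is what makes adaptivity valuable.

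When the prior is known, Farias and Madan [10] and Guha and Munagala [13] build approximately optimal policies from single-arm rules. The function $U$ is the Lagrangian relaxation of Whittle [22], evaluated at the empirical distribution of abilities. Guha [12] shows that single-arm policies for exchangeable observations can be truncated at small depth, an idea related to the guarded rules of Section 5. Work on many-armed and mortal bandits [6, 7, 8] obtains optimal rates or long-run rewards for known priors, or under conditions on their upper tail.

Competing with a procedure that knows the distribution of the parameters is the subject of Robbins' compound decision theory [20]. Sharp results are known for static estimation, for example [15]. For bandits, meta-learning [17] estimates a prior across many separate instances and competes with Thompson sampling. Gatmiry et al. [11] learn stopping policies over repeated episodes.

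One could also treat each worker as an episode of a tabular decision process with $\Theta(M^2)$ states. The general bounds [4] then give $\sqrt K$ times a power of $M$ larger than one, even before the budget is imposed. To our knowledge, no earlier policy has excess regret $\tilde O(\sqrt{KM}+M)$.

Our proofs borrow barycentric spanners [3], phased elimination with approximate features [18], local polynomial approximation [14], bisection with slack [1], and the union bound over short transcripts from adaptive data analysis [9].

## 4 WORKERS' SELECTION

The policy, called SWEEP, acts through queries. Let $q_0$ be the largest power of two not exceeding $1/K$. The *rates* are $q_0,2q_0,\dots,1$, and there are at most $L$ of them.

A *query* $(\omega,r)$ selects each worker independently with probability $r$, using a fresh seed. It runs the rule $\omega$ on each selected worker, starting from that worker's first outcome. Outcomes already bought are replayed for free, and further ones are bought as needed. If $I_j$ is the selection indicator of query $j$, the current allocation is the rule
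$$\rho=\bigvee_j I_j\omega_j .$$

The queries are grouped into *sweeps*. Let $\rho_0$ be the allocation at the start of the current sweep. The *charge* of a query is $\sum_k I_kc_k(\omega_k-\rho_{0,k})^+$. The spending of a sweep is at least its largest charge and at most the sum of its charges. Each sweep searches for a price at which the demand
$$\xi(\lambda)=a(\tau_\lambda|\rho_0)$$
crosses a small fraction of the unspent budget $b$.

The subroutine EXPLORE$(\mu,\bar q,z)$, given in Section 5, learns an efficient rule for price $\mu$ using rates up to $\bar q$. It *aborts* if a charge exceeds $z$, and otherwise *succeeds*. The parameter $A$ is also defined there. It depends only on $K,M,G,\bar c$ and satisfies
$$\bar cM\le A=O(G^5L^{16}W).$$

**Algorithm 1** SWEEP

Start with $b=B$. While $x:=b/(1000L^3)\ge512A$, and at most $4000L^4$ times, perform the following sweep.

1. Set $\mathrm{lo}=0$ and $\mathrm{hi}=1$.
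2. While $\eta:=\mathrm{hi}-\mathrm{lo}\ge 32A/x$:
   - Let $\mu=(\mathrm{lo}+\mathrm{hi})/2$, and let $\bar q$ be the least rate with $\bar qx\eta\ge32A$.
   - Call EXPLORE$(\mu,\bar q,\bar qx)$.
   - If it aborts, set $\mathrm{lo}=\mu-\eta/4$. Otherwise set $\mathrm{hi}=\mu+\eta/4$.
3. Set the *closing price* $\lambda^c=\mathrm{hi}+A/(8x)$ and call EXPLORE$(\lambda^c,1,64x)$.
4. Call EXPLORE$(\mathrm{lo}-512A/x,\,1,\,x/64)$ and update $b$.

The policy halts if an assignment is ever unaffordable. We analyze the run without this safeguard and show that, with high probability, it is never needed. Every call has $\mu\in[-1,2]$ and $z\ge A$.

Each query is a deterministic function of a short *transcript* of integer totals read so far. When we write $e_\lambda$ or $a$ for rules built by the policy, the transcript is held fixed, and expectations are over fresh outcomes and seeds.

The main difficulty is that the right price is unknown, while work bought at a wrong price cannot be returned. The following lemma bounds the damage.

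**Lemma 4.1.** *Let $\rho,\omega$ be rules, and let $I$ be an independent selection with probability $r$. For all prices $\lambda,\mu$,*
$$e_\lambda(\rho\vee I\omega)\le e_\lambda(\rho)+r\,e_\mu(\omega)+r(\lambda-\mu)\,a(\omega|\rho).\tag{1}$$
*In particular, $e_\lambda(\rho\vee\omega)\le e_\lambda(\rho)+e_\lambda(\omega)$, and*
$$(\mu-\lambda)\,a(\omega|\rho)\le e_\lambda(\rho)+e_\mu(\omega).\tag{2}$$

*Proof.* Since $(\rho\vee\omega)-\rho=\omega-(\omega\wedge\rho)$,
$$g_\lambda(\rho\vee I\omega)-g_\lambda(\rho)=r\big[g_\mu(\omega)-g_\mu(\omega\wedge\rho)-(\lambda-\mu)a(\omega|\rho)\big].$$
Using $g_\mu(\omega\wedge\rho)\le\Phi(\mu)$ gives (1). The other claims follow with $r=1$, by taking $\mu=\lambda$ or by using $e_\lambda\ge0$. □

Let
$$Y_k^\lambda(\sigma)=\sum_{n\le\sigma_k}(X_{k,n}-\lambda c_k),$$
and let $\bar\lambda$ be the smallest closing price so far. The next lemma collects what we need from Section 5.

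**Lemma 4.2.** *For every $p$, the following hold together with probability at least $1-1/(KM)$. In (i)–(iii), the call EXPLORE$(\mu,\bar q,z)$ is any call made by SWEEP, and $s=8A/z$.*

*(i) The call makes at most $L^2$ queries. Each query $(\omega,r)$ has $r\,e_\mu(\omega)\le A$, $r\,a(\omega|\rho_0)\le6z$, and charge at most $10z$.*

*(ii) If the call aborts, then $\xi(\lambda)\ge z/(8\bar q)$ for all $\lambda\le\mu-s$.*

*(iii) If it succeeds, its last query has rate $\bar q$, and $\xi(\lambda)\le4z/\bar q$ for all $\lambda\ge\mu+s$.*

*(iv) At the start of each sweep, $\xi(0)\ge(b-A)/2$. At its end,*
$$\sum_kY_k^{\bar\lambda}(\rho)\ge\Phi(\bar\lambda)-2e_{\bar\lambda}(\rho)-A .$$

**Theorem 4.3.** *For every budget and every $p\in[0,1]^K$,*
$$V^{\rm SWEEP}(p)\ge U(p)-O(G^5L^{23}W).$$

*Proof.* Since $U(p)\le KM$, the failure event of Lemma 4.2 costs at most $1$. We work on its complement. If no sweep occurs, then $U(p)\le B=O(L^3A)$, and there is nothing to prove.

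*The bisection.* Step 2 maintains
$$\xi(\mathrm{lo})\ge x/8,\qquad \xi(\mathrm{hi})\le4x.\tag{3}$$
This holds initially by (iv) and $\xi(1)=0$. Each test has $s\le\eta/4$ and $z/\bar q=x$, so (ii) and (iii) preserve it. The interval shrinks by the factor $3/4$ at each test, so there are at most $L$ tests.

Also $q_0x\eta\le\bar cM\le A$, so the rate $\bar q$ of a test exceeds $q_0$. Its minimality therefore gives $z\eta\le64A$.

*The last two calls.* The call in Step 3 succeeds, because an abort would give $\xi(\mathrm{hi})\ge8x$, contrary to (3). Hence a rule with $e_{\lambda^c}\le A$ has been run on all workers.

The call in Step 4 aborts, because success would give $\xi(\mathrm{lo})\le x/16$. Hence the sweep spends at least $x/64$.

*The budget.* A sweep spends at most $(L+2)L^2\cdot640x\le b$, so the safeguard is never needed. Each sweep multiplies $b$ by at most $1-1/(64000L^3)$, so the limit on the number of sweeps is not reached. The policy thus makes $O(L^7)$ queries and ends with $b=O(L^3A)$.

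*The final allocation.* Every call in a sweep with closing price $\lambda^c$ satisfies
$$(\lambda^c-\mu)^+z\le33A.\tag{4}$$
In Step 2, this follows from $\lambda^c-\mu\le\eta/2+A/(8x)$, $z\eta\le64A$ and $z\le x$. In Step 3 the left side is zero. In Step 4, $\lambda^c-\mu\le545A/x$ and $z=x/64$.

Let $\omega^*$ be the last rule run in Step 3 of the sweep that closed at the final value of $\bar\lambda\in[0,2]$. Then $\omega^*\le\rho$ and $e_{\bar\lambda}(\omega^*)\le A$. Rebuild $\rho$ from $\omega^*$ by joining the queries in chronological order.

When a query is joined, the rule built so far dominates the $\rho_0$ of that query's sweep, and it does not use that query's selection seed. By (1), (i), (4) and $\bar\lambda\le\lambda^c$, the inefficiency at price $\bar\lambda$ increases by at most $A+6\cdot33A$. Therefore
$$e_{\bar\lambda}(\rho)=O(L^7A).$$

By (iv), the total number of successes is
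$$\bar\lambda(B-b)+\sum_kY_k^{\bar\lambda}(\rho)\ \ge\ \bar\lambda B+\Phi(\bar\lambda)-O(L^7A)\ \ge\ U(p)-O(L^7A).\qquad\square$$

It remains to compare $U$ with the Bayes-optim[al policy. This needs an argument, because the price that attains $U(p)$ depends on the realized abilities, and a policy may adapt to them.

**Theorem 4.4.** *For every budget and every prior $F$,*
$$V^{\rm SWEEP}(F)\ \ge\ V^*(F)-O\big(G^5L^{23}(\sqrt{KM}+\bar cM)\big).$$

*Proof.* By Theorem 4.3, it suffices to show that every policy $\pi$ satisfies $V^\pi(F)\le\mathbb E\,U(p)+O(L^2W)$.

Fix $\lambda\in[0,1]$. Let $\tau$ maximize $g_\lambda$ when expectations are also taken over $p\sim F$. Define
$$Z_k(n)=(p_k-\lambda c_k)\big(n-\mathbb E[\tau_k\mid p_k]\big).$$
In the notation of Lemma 5.1 below, every rule $\sigma$ satisfies $Z_k(\sigma_k)=\mathbb E[\ell(\tau)\mid p_k]-\ell(\sigma)$. That lemma gives
$$|Z_k|\le2\bar cM,\qquad \mathbb EZ_k(\sigma_k)=-\varepsilon(\sigma),\qquad \mathbb EZ_k(\sigma_k)^2\le C\big(L^2M+\bar cM\varepsilon(\sigma)\big).$$
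Take $t=1/(C'LW)$ with $C'$ large. Since $e^u\le1+u+u^2$ for $|u|\le1$, we obtain $\mathbb Ee^{tZ_k(\sigma_k)}\le1+1/K$ for every rule $\sigma$.

Given the current record of worker $k$, let $\psi_k$ be the largest conditional expectation of $e^{tZ_k}$ over all ways of continuing that worker. The abilities are conditionally independent given the history, and an assignment changes only one record. Hence $\prod_k\psi_k$ is a supermartingale under $\pi$.

Put $S_\lambda=\sum_kZ_k(N_k)$. When $\pi$ stops, the product is at least the conditional expectation of $e^{tS_\lambda}$. Thus
$$\mathbb Ee^{tS_\lambda}\le(1+1/K)^K\le e.$$
Let $\lambda$ range over the multiples of $1/\lceil\bar cKM\rceil$ in $[0,1]$. Summing over this grid gives
$$\mathbb E\exp\big(t\max_\lambda S_\lambda\big)\le e^{L},\tag{5}$$
so $\mathbb E\max_\lambda S_\lambda=O(L^2W)$ by Jensen's inequality.

For each realized $p$, the minimum defining $U(p)$ is attained in $[0,1]$. Round the minimizer up to the grid. This does not increase $\Phi$, and it increases $\lambda B$ by at most $1$. At that grid price,
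$$\sum_kp_kN_k\le\lambda B+\sum_k(p_k-\lambda c_k)N_k\le\lambda B+\Phi(\lambda)+S_\lambda\le U(p)+1+S_\lambda .$$
Taking expectations completes the proof. □

The same proof compares SWEEP with a policy that knows the exact histogram of abilities. Suppose $p$ contains $m$ distinct pairs (class, ability), and let $F_g$ be the empirical distribution in class $g$. A sample from $F$ reproduces the histograms with probability at least $(K+1)^{-m}$. Conditioning (5) on this event shows that any policy, averaged over permutations of $p$ within classes, earns at most $U(p)+O(mL^2W)$.

## 5 VALUE CONTRIBUTIONS OF STOPPING RULES

We now construct EXPLORE. It estimates the values of rules, since the values of individual workers cannot be estimated accurately enough.

Fix $\lambda\in[-1,2]$ and a class with cost $c$, and let $\theta=\lambda c$. For a worker of ability $p$, the *loss* of a rule is
$$\ell(\sigma)=(p-\theta)^+M_g-(p-\theta)\sigma\in[0,2\bar cM].$$

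On $[0,1]$ we use the Hellinger metric $h$, given by
$$h(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2 .$$
It satisfies $(u-v)^2\le h(u,v)^2\le\min\{2,\mathrm{KL}(u\|v)\}$, and it increases as $v$ moves away from $u$.

Let $\hat p_n$ be the mean of the first $n$ outcomes. Call an outcome sequence *typical* if $h(\hat p_n,p)\le\sqrt{L/n}$ for all $n\le M_g$. By the Chernoff bound, a sequence is atypical with probability at most $2Me^{-L}$.

The first lemma shows that a nearly optimal rule cannot have a heavy-tailed loss. If it did, a little extra sampling would improve it substantially.

**Lemma 5.1.** *Let $p$ have any distribution, and put $\varepsilon(\sigma)=\mathbb E\ell(\sigma)-\min_{\sigma'}\mathbb E\ell(\sigma')$. Then every rule satisfies*
$$\mathbb E\,\ell(\sigma)^2\le C\big(L^2M+\bar cM\varepsilon(\sigma)\big).$$

*Proof.* If $\theta\notin(0,1)$, the minimum loss is zero, and the bound $\ell^2\le2\bar cM\ell$ suffices. Otherwise $\ell\le M$.

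Put $d=p-\theta$. For $\gamma\ge0$, let $\beta_\gamma$ be the first $n\ge1$ with $\hat p_n+\sqrt{L/n}<\theta+\gamma$, or $M_g$ if there is none. On typical sequences, $\beta_\gamma=M_g$ if $d\ge\gamma$, and $\beta_\gamma\le1+4L/(\gamma+|d|)^2$ if $d<0$. Hence, for $d<0$ and $\gamma>0$,
$$\ell(\beta_0)\le1+\min\{4L/|d|,\,|d|M\}\le t_0:=3\sqrt{LM},\qquad \ell(\beta_\gamma)\le1+L/\gamma .$$

For $t\ge t_0$, consider the rule $\sigma'=(\sigma\wedge\beta_0)\vee\beta_{t/M}$. On typical sequences,
$$\ell(\sigma')\le\min\{\ell(\sigma),t\}+1+LM/t .$$
For $d<0$ this follows from the previous display. For $0\le d<t/M$ we have $\ell(\sigma')\le\ell(\sigma)\le t$. For $d\ge t/M$ we have $\ell(\sigma')=0$.

Atypical sequences add at most $1$ to $\mathbb E\ell(\sigma')$. Since $\mathbb E\ell(\sigma)-\mathbb E\ell(\sigma')\le\varepsilon(\sigma)$,
$$\mathbb E(\ell(\sigma)-t)^+\le\varepsilon(\sigma)+2+LM/t .$$
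Insert this in the inequality $\ell^2\le2t_0^2+4\int_{t_0}^{\infty}(\ell-t)^+dt$, whose integrand vanishes for $t\ge M$. □

For a fixed vector $p$, applying the lemma to the empirical distribution of each class gives
$$\sum_k\mathbb E\,\ell_k(\sigma)^2\le C\big(L^2KM+\bar cM\,e_\lambda(\sigma)\big).\tag{6}$$

Next we restrict the set of rules. For $\theta\in(0,1)$, let the *alarm time* $\nu$ be the first $n\ge1$ with $h(\hat p_n,\theta)>\sqrt{L/n}$, or $M_g$ if there is none. A rule is *guarded* if, whenever it reaches time $\nu$, it stops there when $\hat p_\nu<\theta$ and continues to $M_g$ otherwise. For $\theta\le0$ the only guarded choice is $\sigma=M_g$, and for $\theta\ge1$ it is $\sigma=0$.

**Lemma 5.2.** *At each price $\lambda$, some guarded rule $\sigma^\circ$ has $e_\lambda(\sigma^\circ)\le1$. Moreover, there is an explicit map $f$ from guarded rules to $\mathbb R^D$, where $D=O(GL^2)$, that does not depend on $p$ and has first coordinate $1$. For every $p$ there is a vector $v$ such that*
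$$|e_\lambda(\sigma)-\langle v,f(\sigma)\rangle|\le1\quad\text{for all guarded }\sigma .$$

*Proof.* On a typical sequence, an alarm places $\hat p_\nu$ and $p$ on the same side of $\theta$. Making $\tau_\lambda$ guarded therefore increases the loss only on atypical sequences, by at most $2KM^2e^{-L}\le1$ in total.

Classes with $\theta\notin(0,1)$ contribute a constant to $e_\lambda$. In any other class, partition $[0,1]$ into $O(L)$ intervals as follows.

- The central interval is $\{p:h(p,\theta)\le r\}$ with $r=M^{-1/2}$.
- The others are the components of $\{p:r/2<h(p,\theta)\le r\}$, for $r=2^jM^{-1/2}$ and $j\ge1$.

Fix one of these intervals, $J$, and let $n=\min\{M_g,\lfloor20L/r^2\rfloor\}$. For the central interval, $n=M_g$. On typical sequences, the triangle inequality gives $\nu\le1+4L/h(p,\theta)^2\le5L/h(p,\theta)^2$. So $\nu\le n$ on typical sequences, for all $p\in J$.

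The variable $\sigma^J=\sigma\mathbf 1\{\nu\le n\}$ therefore satisfies $|\mathbb E_p\sigma-\mathbb E_p\sigma^J|\le2M^2e^{-L}$ on $J$. Because $\sigma$ is guarded, $\sigma^J$ depends only on the seeds and the first $n$ outcomes.

Let $J$ have endpoints $p_-,p_+$ and midpoint $m$. Put
$$u=\frac{p-m}{\sqrt{m(1-m)}},\qquad z_j=\frac{X_j-m}{\sqrt{m(1-m)}}.$$
The likelihood ratio of $n$ outcomes under $p$ against $m$ is $\prod_{j\le n}(1+uz_j)$. Thus
$$\mathbb E_p\sigma^J=\sum_{i=0}^n b_i(\sigma)\,u^i,\qquad b_i(\sigma)=\mathbb E_m\Big[\sigma^J\sum_{S\subseteq[n],\,|S|=i}\ \prod_{j\in S}z_j\Big].$$
The products are orthonormal under $m$, so $|b_i|\le M\binom ni^{1/2}$.

We also have
$$(p_+-p_-)^2\le4m(\sqrt{p_+}-\sqrt{p_-})^2,\qquad (p_+-p_-)^2\le4(1-m)(\sqrt{1-p_+}-\sqrt{1-p_-})^2 .$$
Dividing these by $m$ and $1-m$ respectively and adding gives $u^2\le h(p_-,p_+)^2\le4r^2$. Hence $nu^2\le80L$, and for $i\ge900L$,
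$$|b_iu^i|\le M(80eL/i)^{i/2}\le M2^{-i}.$$

Let $f(\sigma)$ list the constant $1$ and the numbers $b_i(\sigma)$ with $i\le900L$, for all classes and intervals. Then each $\mathbb E_p\sigma$ is a linear function of $f(\sigma)$ up to an error of $3M^2e^{-L}$. Multiply by $p_k-\lambda c_k$ and sum over workers. The total error is at most $6\bar cKM^2e^{-L}\le1$. □

We recall the following fact.

**Lemma 5.3** [3]. *Every compact set in $\mathbb R^D$ contains linearly independent points such that each point of the set is a linear combination of them with coefficients in $[-2,2]$. Such a spanner can be found with $\mathrm{poly}(D)$ linear optimizations over the set.*

**Algorithm 2** EXPLORE$(\mu,\bar q,z)$

Let $\mathcal S$ be the set of guarded rules at price $\mu$. For $q=q_0,2q_0,\dots,\bar q$, perform the following phase.

1. Choose $\sigma^1,\dots,\sigma^d\in\mathcal S$ whose features form a spanner of $f(\mathcal S)$. Put $\omega=\bigvee_j\sigma^j$.
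2. For $r=q_0,2q_0,\dots,q$, make the query $(\omega,r)$. Abort as soon as a charge exceeds $z$.
3. From the last query, compute $y_j=\sum_kI_kY_k^\mu(\sigma^j)$ for each $j$.
4. For $\sigma\in\mathcal S$, write $f(\sigma)=\sum_j\alpha_jf(\sigma^j)$ and put $\hat y(\sigma)=\sum_j\alpha_jy_j$.
5. Keep in $\mathcal S$ only the rules with $\hat y(\sigma)\ge\max_{\mathcal S}\hat y-A/(4D)$.

All the rules $\sigma^j$ are evaluated on the same workers. The large fluctuation in the quality of the selected sample therefore cancels when they are compared.

The optimizations over $\mathcal S$ are linear programs with $O(GM^2)$ variables. In each class, consider the alarm-free sequences of length $n$ with $i$ successes. Let $w(n,i)$ be the sum, over these sequences, of the probability that the rule requests outcome $n+1$. The constraints are
$$0\le w(0,0)\le1,\qquad 0\le w(n,i)\le w(n-1,i)+w(n-1,i-1),$$
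with $w=0$ at alarm states and at $n=M_g$. Every solution is realized by a randomized rule, and $f$ is affine in $w$. So SWEEP solves polynomially many linear programs of polynomial size.

*Proof of Lemma 4.2.*

*Transcripts.* On any run, SWEEP makes $O(L^7)$ queries. From each it reads $O(GD)$ integers in $\{0,\dots,KM\}$, namely the class totals that determine the $y_j$, the charge and $b$. It thus reads at most $R=O(G^2L^9)$ integers, and there are at most $e^{(R+1)L}$ partial transcripts. For a large constant $C'$, define
$$\Lambda=3(R+1)L,\qquad \Gamma=C'\Lambda DW,\qquad A=100D^2\Gamma .$$

*Concentration.* Fix a price $\lambda$, a rate $r$ with selection $I$, and rules $\sigma,\omega,\rho_0$ that do not use the selection seed. The charge $Q$ of the query $(\omega,r)$ is a sum of independent terms in $[0,\bar cM]$. By Bernstein's inequality, except with probability $2e^{-\Lambda}$,
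$$|Q-r\,a(\omega|\rho_0)|\le\tfrac12r\,a(\omega|\rho_0)+\Gamma.\tag{7}$$

Next put $o_k=(p_k-\lambda c_k)^+M_k$. Then
$$o_k-Y^\lambda_k(\sigma)=\ell_k(\sigma)-\sum_{n\le\sigma_k}(X_{k,n}-p_k),$$
and the last sum has mean zero and second moment at most $M/4$.

The variables $I_k(o_k-Y^\lambda_k(\sigma))$ are independent and bounded by $3\bar cM$. By (6), their total variance is $O(L^2KM+\bar cM\,r\,e_\lambda(\sigma))$. Bernstein's inequality and the inequality of arithmetic and geometric means give, except with probability $2e^{-\Lambda}$,
$$\Big|\sum_kI_kY_k^\lambda(\sigma)-H+r\,e_\lambda(\sigma)\Big|\le\frac{r\,e_\lambda(\sigma)}{40D}+\Gamma.\tag{8}$$
Here $H=r\Phi(\lambda)+\sum_k(I_k-r)o_k$ does not depend on $\sigma$.

For every partial transcript, impose (7) on the query that it determines, and (8) on that query's spanner rules. Between sweeps, also impose (7) with $\omega=\tau_0$ and $r=1$, and (8) with $\sigma=\rho$, $\lambda=\bar\lambda$ and $r=1$. By a union bound, all these inequalities hold with probability at least $1-1/(KM)$. In particular they hold along the actual run.

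The unused capacity always costs at least $b$, so the two inequalities imposed between sweeps give (iv).

*Elimination.* We claim that at the start of phase $q$,
$$\sigma^\circ\in\mathcal S\qquad\text{and}\qquad q\,e_\mu(\sigma)\le A/D\ \text{ for all }\sigma\in\mathcal S.\tag{9}$$
This holds for $q=q_0$, since $e_\mu\le2\bar cKM$.

Assume it holds in phase $q$. Combine (8) with Lemma 5.2, using $\sum_j\alpha_j=1$ and $\sum_j|\alpha_j|\le2D$. For every $\sigma\in\mathcal S$,
$$|\hat y(\sigma)-H+q\,e_\mu(\sigma)|\le2D\Big(\frac{A}{40D^2}+\Gamma\Big)+2D+1\le\frac A{10D}.$$
So $\hat y(\sigma^\circ)$ is within $1+A/(5D)\le A/(4D)$ of the maximum, and $\sigma^\circ$ survives. Every survivor satisfies
$$q\,e_\mu(\sigma)\le1+\frac A{4D}+\frac A{5D}\le\frac A{2D}.$$
This proves (9) for phase $2q$. By Lemma 4.1, the rule $\omega$ of phase $q$ has $e_\mu(\omega)\le A/q$.

*Part (i).* There are at most $L$ phases, each with at most $L$ queries. Since $r\le q$, we have $r\,e_\mu(\omega)\le A$.

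At rate $r=q_0$, we have $r\,a(\omega|\rho_0)\le\bar cM\le z$. At a higher rate, the preceding query had charge at most $z$, so (7) gives $(r/2)\,a(\omega|\rho_0)\le2(z+\Gamma)\le3z$. In both cases, (7) bounds the charge by $9z+\Gamma\le10z$.

*Part (ii).* If the call aborts in phase $q$, then (7) gives $a(\omega|\rho_0)\ge z/(4q)$. For $\lambda\le\mu-s$, inequality (2) gives $a(\omega|\tau_\lambda)\le A/(qs)=z/(8q)$. Hence
$$\xi(\lambda)\ge a(\omega|\rho_0)-a(\omega|\tau_\lambda)\ge z/(8q)\ge z/(8\bar q).$$

*Part (iii).* If the call succeeds, then (7) applied to its last query gives $a(\omega|\rho_0)\le3z/\bar q$. For $\lambda\ge\mu+s$, inequality (2) with the roles reversed gives $a(\tau_\lambda|\omega)\le z/(8\bar q)$. Adding the two bounds gives $\xi(\lambda)\le4z/\bar q$. □

## 6 PERFORMANCE EVALUATION

We compare SWEEP with other policies through lower bounds. In this section there is one class, costs equal $1$, all limits equal $M$, and $B$ is an integer.

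Call a policy *local* if it tries the workers in turn, running each by one fixed rule $\sigma\ge1$, until the budget is spent or all have been tried. Afterwards it may act arbitrarily. The rule may depend on $K,M,B$.

B-KUBE is local, with $\sigma=1$. So is any policy that ranks workers by a fixed function of their own records and breaks ties by record. This includes the index policy computed for any guessed prior.

**Theorem 6.1.** *There is a constant $C$ such that the following hold whenever $K\ge CM$ and $CK\le B\le KM/C$.*

*(a) Every policy has excess regret at least $\sqrt{KM}/200$ under some prior.*

*(b) Every local policy has excess regret at least $K/200$ under some prior.*

*Proof.* For $0<\delta\le1/5$, let $F_\pm$ give mass $1/4$ to ability $0$, mass $(1\pm\delta)/(4M)$ to ability $1$, and the rest to ability $1/2$. Let $T$ be the number of workers that a policy $\pi$ tries.

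Whether worker $k$ is tried is independent of $p_k$. Given that it is tried, the expectation of $(p_k-\frac12)N_k$ is at most $-\frac18+\frac{1\pm\delta}8=\pm\frac\delta8$. Hence
$$V^\pi(F_\pm)\le\frac B2\pm\frac\delta8\,\mathbb E_\pm T.\tag{10}$$

For $K/5\le n\le K$, consider the following reference policy. It runs each of $n$ workers until its first failure or its limit. It then spends the remaining budget on those that have shown both outcomes, all of which have ability $1/2$.

Ignoring the budget, let $Q$ be the cost of the first step, and let $S$ be the number of first outcomes that are successes. The first step attains the bound $\pm\delta/8$ for each worker, and the two steps together can use at least $MS$ tasks. The value is therefore at least
$$\frac B2\pm\frac{\delta n}8-\frac12\mathbb E(Q-B)^+-\frac12\mathbb E(B-MS)^+ .$$

Here $\mathbb EQ\le3K$ and $\operatorname{Var}Q=O(KM)$, so
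$$\mathbb E(Q-B)^+\le\frac{\operatorname{Var}Q}{4(B-\mathbb EQ)}=O(M).$$
Also $S$ is binomial with mean at least $3K/40$. By Chebyshev's inequality, $\mathbb E(B-MS)^+=O(B/K)=O(M)$. The constants in these two bounds do not grow with $C$.

Use $n=K$ under $F_+$ and $n=\lfloor K/4\rfloor$ under $F_-$. Suppose that
$$\mathbb E_+T-\mathbb E_-T\le K/5.\tag{11}$$
Then, by (10), the two excess regrets of $\pi$ sum to at least
$$\frac\delta8\Big(K-\frac K4-\frac K5\Big)-O(M)\ \ge\ \frac{\delta K}{16}-O(M).$$

For (a), take $\delta=\frac15\sqrt{M/K}$. Then $\chi^2(F_+\|F_-)\le2\delta^2/M$. By Pinsker's inequality, the two laws of the ability vector are within total variation distance $1/5$. This gives (11).

For (b), take $\delta=1/5$ and let $m_\pm=\mathbb E_\pm\sigma\ge1$. The priors are within total variation distance $\delta/(2M)$, so $|m_+-m_-|\le1$.

The sum $\sum_{k\le T}\sigma_k$ is within $M$ of $\min\{B,\sum_{k\le K}\sigma_k\}$, and $\operatorname{Var}_\pm\sigma\le Mm_\pm$. Wald's identity then yields
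$$\big|\mathbb E_\pm T-\min\{K,B/m_\pm\}\big|\le2\sqrt{KM}.$$
The map $m\mapsto\min\{K,B/m\}$ has Lipschitz constant $K^2/B\le K/C$. So (11) holds for large $C$.

In both cases, taking $C$ large absorbs the term $O(M)$. □

In this range, Theorems 4.4 and 6.1 show that the optimal worst-case excess regret is $\tilde\Theta(\sqrt{KM})$. They also show that attaining it requires using the records of other workers when deciding whether to keep a given one.

The last result shows that this excess can be of much smaller order than the regret itself. Its proof adapts the standard argument of [2].

**Proposition 6.2.** *If $\max\{K,M\}\le B\le KM/9$, there is a prior under which every policy has regret at least $\sqrt{KB}/48$ against the knapsack optimum.*

*Proof.* Let $\varphi=B/(KM)$ and $\Delta=\sqrt{K/B}/12$. Each worker has ability $\frac12+\Delta$ with probability $\varphi$, and ability $\frac12$ otherwise. The number of better workers has mean $B/M\ge1$ and variance at most $B/M$. So the expected knapsack optimum is at least $B/2+\Delta B/2$.

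Let $n_k=\mathbb E[N_k\mid p_k=\frac12]$, so that $\sum_kn_k\le9B/8$. The chain rule and Pinsker's inequality give
$$\mathbb E[N_k\mid p_k=\tfrac12+\Delta]\le n_k+M\Delta\sqrt{2n_k}.$$
By Cauchy–Schwarz, the expected number of tasks given to better workers is at most
$$\varphi\big(\tfrac98B+\tfrac32M\Delta\sqrt{KB}\big)\le B/4 .$$
The regret is therefore at least $\Delta B/4$. □

On such priors, with $K\ge M$, the regret of SWEEP is at most $1+\tilde O(\sqrt{M/B})$ times that of the Bayes-optimal policy.

The proposition also shows that a polynomial dependence on $G$ is necessary. If every worker is its own class, a prior can specify every ability, and the excess regret becomes the full regret.

## 7 CONCLUSION

When workers accept limited amounts of work, knowing the distribution of ability is worth at most $\tilde O(\sqrt{KM}+M)$ to the task master, whatever that distribution and the budget are. In large crowds this is tight up to logarithms, and fixed index rules fall polynomially short of it.

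The result has limits. It assumes binary outcomes that are observed. The power of the logarithm is large and has not been optimized, so SWEEP establishes the rate but is not a practical design. For $K<M$, we do not know whether the term $M$ is needed. Two further questions are to treat workers who can be judged only by agreement with one another, and to compete with a policy that knows an exact histogram with many distinct abilities.
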